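\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=3cm,bottom=3cm,left=2cm,right=2cm]{geometry}
\usepackage{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cost}{\mathsf{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\AL}{\textup{($\mathcal{A}_\Lambda$)}}
\newcommand{\Ar}{\textup{($\mathcal{A}_r$)}}

\title{The Cost of Computing a Robust Utility in a Jump Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
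We consider a time consistent convex penalty in a pure jump model with $n$ marks and total intensity at most $\Lambda$. We ask how many evaluations of a bounded, path dependent loss are needed to approximate its robust value. For every such penalty, random or not, the answer is given, up to a quasi-polynomial gap and a change of scale, by a packing number: the largest number of disjoint events that are each expensive to insure. This fails without time consistency. When the penalty rate dominates a fixed multiple of the entropy rate up to a constant, we give an explicit algorithm whose cost is polynomial in $n$ and $\Lambda$ for each fixed accuracy and bound on the loss. The degree cannot be made independent of the accuracy.
\end{abstract}

\section*{Introduction}

An agent who distrusts her model $P$ may evaluate a loss $\xi$ by letting an adversary choose another model $Q$ at a price $\gamma(Q)$. The resulting value
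\begin{equation}\label{rho}
\rho(\xi)=\sup_{Q}\big\{E_Q[\xi]-\gamma(Q)\big\}
\end{equation}
is, up to a sign, the robust utility of $-\xi$. For the entropic penalty in a continuous filtration, Bordigoni, Matoussi and Schweizer \cite{BMS} proved that an optimal model exists and described the value by a quadratic BSDE. Jeanblanc, Matoussi and Ngoupeyou \cite{JMN} added jumps. Time consistent penalties are studied by Delbaen, Peng and Rosazza Gianin \cite{DPR} in a Brownian filtration and by Laeven and Stadje \cite{LS} with jumps. Our starting point is the work of Kaaka\"i, Matoussi and Tamtalini \cite{KMT}, who consider jumps, unbounded utilities, and time consistent penalties bounded below by the relative entropy.

These works describe the value. They do not say whether it can be computed when there are many sources of risk, as in a large insurance or credit portfolio. For the entropic penalty, $\rho(\xi)$ is the logarithm of an expectation and plain Monte Carlo applies. For a general penalty, backward induction nests one conditional expectation per time step, and the cost of sparse sampling \cite{KMN} is exponential in the number of steps.

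This growth can be avoided in some problems. Chen and Goldberg \cite{CG} solve path dependent optimal stopping with a nesting depth that depends only on the accuracy. Hutzenthaler, Jentzen and Kruse \cite{HJK} obtain polynomial cost for semilinear heat equations when the coordinatewise Lipschitz constants in the gradient have a bounded sum; see also the recent preprint \cite{NMC}. These last two results concern Markovian equations driven by a Brownian motion. To our knowledge, no result tells which penalties are tractable and which are not.

In this paper we answer this question for pure jump models with $n$ marks, in which all admissible intensities have total mass at most $\Lambda$. The penalty may be random and path dependent, and the loss is only measurable. Let $\cost(b,\varepsilon)$ be the number of evaluations that a randomized algorithm needs in order to find $\rho(\xi)$ within $\varepsilon$, for all $\xi$ with values in $[0,b]$. Let $\kappa(s)$ be the largest number of disjoint events $A$ with $\rho(s\one_A)\ge1$. An algorithm has to look into a fixed proportion of these events, so $\kappa$ gives a lower bound. Our main result, Theorem \ref{main}, says that under time consistency this is essentially the only obstruction. For $b\ge1$, $\varepsilon\le1/3$ and $S=n\Lambda b/\varepsilon$,
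\[
\frac{\kappa(b)}3\;\le\;\cost(b,\varepsilon)\;\le\;\exp\Big\{C\,\log\frac b\varepsilon\;\log S\;\log\big(S\,\kappa(48b^2/\varepsilon)\big)\Big\},
\]
with $C$ universal. The upper bound fails without time consistency, and it cannot be replaced by a polynomial in $S$ and $\kappa$.

Under the entropy condition of \cite{KMT}, with constants independent of $n$, the algorithm is explicit and its cost is polynomial for each fixed accuracy (Theorem \ref{poly}). This extends to their discounted and unbounded utilities. For $n$ Poisson processes of rate one with penalty rate $\sum_i|a_i-1|^\alpha$ on intensities $a\in[0,2]^n$, the cost at fixed $b\ge8$ and $\varepsilon\le1/3$ is polynomial if $1\le\alpha\le2$ and is $\exp(n^{1-2/\alpha+o(1)})$ if $\alpha>2$. We do not treat a Brownian component, nor the outer maximization over portfolios.

The proof uses several known ideas. Policy iteration is a Newton method \cite{PB}, and with entropic regularization it converges quadratically near the optimum \cite{Cen}; see \cite{PT} for a non-Markovian scheme in continuous time. The estimate that we add is a global bound by a scalar Newton iteration, in which neither $n$ nor $\Lambda$ appears. We combine it with a decreasing regularization, as in path following methods, and with nested simulation, as in \cite{KMN,CG}. The reference model is built by a greedy selection in the spirit of Feinstein's lemma \cite{Fei}. Entropy is known to govern the cost of importance sampling \cite{CD}, and a related coverage coefficient appears in reinforcement learning with a prescribed function class \cite{Xie}. Our counterexamples use the composition of distributions that agree on few coordinates, see \cite{BIVW}.

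Section \ref{framework} describes the model and defines the cost. Section \ref{estimates} contains the estimates on policy iteration and the algorithm. We prove the characterization in Section \ref{characterization}, treat penalties that dominate the entropy in Section \ref{entropy}, and give the counterexamples in Section \ref{sharpness}. Two elementary lemmas are left to the Appendix.

\section{Framework of the problem}\label{framework}

\subsection{Setting and notations}

The horizon is normalized to $1$ and the marks are $1,\dots,n$. A \emph{path} is a finite sequence $\omega=((t_1,i_1),\dots,(t_k,i_k))$ of times $0\le t_1\le\dots\le t_k\le1$ and marks. We denote by $\Omega$ the set of paths. A \emph{state} is a pair $x=(t,\omega)$ with $t_k\le t\le1$, and $t$ always denotes the time of the state $x$. We write $o=(0,\emptyset)$ for the initial state, $x\oplus i$ for the state obtained by appending $(t,i)$, and $X_s$ for the state of the canonical path at time $s$. On $\R^n$, $|\cdot|$ is the $\ell^1$ norm and $\|\cdot\|$ is the maximum norm. The letters $c,C$ denote positive universal constants.

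An \emph{intensity} is a bounded Borel map $a$ from states to $\R_+^n$. Let $Q^a_x$ be the law of the path that starts from $x$ and receives the mark $i$ at rate $a_i(X_{s-})$, see \cite{Jac}. The expectation is $E^a_x$, and we omit $x$ when $x=o$. The likelihood $\ell^a$ is defined on states by
\begin{equation}\label{lik}
\ell^a(o)=1,\qquad \partial_t\ell^a=-|a|\,\ell^a,\qquad \ell^a(x\oplus i)=a_i(x)\,\ell^a(x).
\end{equation}
Then $\ell^a(1,\cdot)$ is the density of $Q^a$ with respect to Lebesgue measure on the times and counting measure on the marks.

A function $v$ on states is \emph{regular} if it is bounded, Borel, and Lipschitz in $t$ uniformly in $\omega$. We put
\[
\nabla_iv(x)=v(x\oplus i)-v(x),\qquad \cL^av=\partial_tv+\langle a,\nabla v\rangle .
\]
Relations involving $\partial_t$ hold for every $\omega$ and almost every $t$. Dynkin's formula reads
\begin{equation}\label{dynkin}
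v(x)=E^a_x\Big[v(X_1)-\int_t^1\cL^av(X_s)\,ds\Big].
\end{equation}
If $\xi$ and $f$ are bounded and Borel, Picard iteration gives a regular solution of $\cL^aw=f$, $w(1,\cdot)=\xi$. By \eqref{dynkin}, it is $w(x)=E^a_x[\xi-\int_t^1f(X_s)ds]$.

For $a,q\in\R^n_+$, the entropy rate is
\[
h(a|q)=\sum_i\Big(a_i\log\frac{a_i}{q_i}-a_i+q_i\Big)\in[0,\infty].
\]
We shall use Fenchel's inequality
\begin{equation}\label{fenchel}
\langle a-q,u\rangle-h(a|q)\le\sum_iq_i\big(e^{u_i}-1-u_i\big),\qquad u\in\R^n .
\end{equation}

\subsection{The optimization problem and its cost}

Fix $\Lambda\ge1$ and an intensity $p$ with $|p|\le\Lambda$. The reference model is $P=Q^p$. The penalty rate is a Borel function $r(x,a)\in[0,\infty]$, convex and lower semicontinuous in $a\in\R^n_+$. We require that $r(x,p(x))=0$, and that $r(x,a)=\infty$ if $a_i>0=p_i(x)$ for some $i$. Every $Q\ll P$ has a predictable intensity $a^Q$ \cite{Jac}, and its time consistent penalty is
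\[
\gamma(Q)=E_Q\Big[\int_0^1r(X_{s-},a^Q_s)\,ds\Big].
\]
The value $\rho(\xi)$ is defined by \eqref{rho}, where $Q$ runs over the models $Q\ll P$ with $\gamma(Q)<\infty$. We use the following two assumptions.
\begin{itemize}
\item[\AL] $r(x,a)=\infty$ whenever $|a|>\Lambda$.
\item[\Ar] There is $H_r\ge1$ such that $h(a|p(x))\le H_r\,(1+r(x,a))$ for all $x$ and $a$.
\end{itemize}
Assumption \AL{} is in force except in Corollary \ref{unbounded}. Assumption \Ar{} is not used in Sections \ref{estimates} and \ref{characterization}. Since $H(Q|P)=E_Q\int_0^1h(a^Q|p)\,ds$, it implies
\begin{equation}\label{entbound}
H(Q|P)\le H_r\,(1+\gamma(Q)).
\end{equation}

\begin{Remark}\label{link}
Consider the problem of \cite{KMT} without Brownian part and with finitely many marks. Their control is $\psi_i=a_i/p_i-1$, and their value is $-\rho(\xi)$. Here $-\xi$ is the total discounted utility, and $r$ is their penalty rate multiplied by the confidence parameter and by the discount factor. Their assumptions on the penalty and on the discount rate give \Ar. Their assumptions on the utilities give $\xi$ exponential moments of all orders.
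\end{Remark}

An \emph{algorithm} is a measurable procedure that knows the penalty, may draw independent random numbers, and may evaluate $\xi$ at paths of its choice. Each choice may depend on the previous answers.

\begin{Definition}
Let $b,s\ge1$ and $0<\varepsilon\le1/3$.
\begin{enumerate}
\item The cost $\cost(b,\varepsilon)$ is the least $N$ for which there is an algorithm with the following property. For every Borel $\xi:\Omega\to[0,b]$, it makes at most $N$ evaluations and returns a number within $\varepsilon$ of $\rho(\xi)$ with probability at least $2/3$.
\item The packing number $\kappa(s)$ is the largest number of pairwise disjoint Borel sets $A\subset\Omega$ such that $\rho(s\one_A)\ge1$.
\end{enumerate}
\end{Definition}

If all models of finite penalty are dominated by a measure $\mu$, then $\rho(s\one_A)\le s\mu(A)$, so that
\begin{equation}\label{dom}
1\le\kappa(s)\le s\,\mu(\Omega).
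\end{equation}
Under \AL{} we may take for $\mu$ the measure with density $\Lambda^k$ on paths with $k$ points. Thus $\kappa(s)\le se^{n\Lambda}$. The existence proofs in \cite{BMS,KMT} rest on the uniform integrability of the sublevel sets of $\gamma$, and $\kappa$ is a quantitative measure of this property.

\section{Estimates on policy iteration and the algorithm}\label{estimates}

In this section $\xi$ takes values in $[0,1]$. The general case follows on dividing $\xi$, $r$ and $\varepsilon$ by $b$.

\subsection{Auxiliary estimates}

The set $\cK(x)=\{a: r(x,a)\le2\Lambda\}$ is convex and compact and contains $p(x)$. A \emph{policy} is an intensity $a$ with $a(x)\in\cK(x)$ for all $x$. We put
\[
\gamma_x(a)=E^a_x\Big[\int_t^1r(X_s,a(X_s))\,ds\Big],\qquad J_x(a)=E^a_x[\xi]-\gamma_x(a).
\]
A policy is \emph{cheap} if $\gamma_x(a)\le1$ at every state $x$.

\begin{Lemma}\label{verif}
There is a cheap policy $a^*$ such that $v(x)=J_x(a^*)$ takes values in $[0,1]$ and $v(o)=\rho(\xi)$.
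\end{Lemma}

\begin{proof}
Let $r^*(x,u)=\max_a\{\langle a,u\rangle-r(x,a)\}$. By the measurable selection theorem of \cite{BP}, this function is Borel and the maximum is attained at a Borel function of $(x,u)$. It vanishes at $u=0$ and is $\Lambda$-Lipschitz for $\|\cdot\|$. Picard iteration therefore gives a regular solution of
\[
\partial_tv+r^*(x,\nabla v)=0,\qquad v(1,\cdot)=\xi .
\]
Let $a^*$ be the maximizer at $u=\nabla v$. Comparison with $p$ gives $r(x,a^*)\le2\Lambda\|\nabla v\|$. We have $\cL^av\le r(x,a)$ for every $a$, with equality at $a^*$. By \eqref{dynkin}, $0\le E^p_x[\xi]\le v(x)=J_x(a^*)\le1$. Hence $\|\nabla v\|\le1$, and $a^*$ is a cheap policy. Also $Q^{a^*}\ll P$, by \eqref{lik}.

Finally, if $Q\ll P$ has finite penalty, then $v(X_s)-\int_0^sr(X_u,a^Q_u)\,du$ is a local $Q$-supermartingale. It is dominated by an integrable variable, so $E_Q[\xi]-\gamma(Q)\le v(o)$.
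\end{proof}

Fix an intensity $q$ such that
\begin{equation}\label{q}
q_i\ge1/n\quad\text{for all }i,\qquad |q|\le2\Lambda .
\end{equation}
For $\Gamma\in[1,\infty]$ let $r_\Gamma(x,a)=r(x,a)+\Gamma^{-1}h(a|q(x))$. On $\cK(x)$ we have
\begin{equation}\label{rbound}
0\le r_\Gamma\le4\Lambda+\Lambda\log(n\Lambda)\le5n\Lambda^2 .
\end{equation}
For $\Gamma<\infty$, let $T_\Gamma(x,u)$ be the unique maximizer of $\langle a,u\rangle-r_\Gamma(x,a)$ over $\cK(x)$. It is Borel. By Lemma \ref{threepoint}, $a'=T_\Gamma(x,u)$ satisfies
\begin{equation}\label{three}
\langle a-a',u\rangle-r_\Gamma(x,a)+r_\Gamma(x,a')\le-\Gamma^{-1}h(a|a'),\qquad a\in\cK(x).
\end{equation}

A \emph{randomized policy} is a Borel kernel $\pi$ with $\pi(x,\cK(x))=1$. Its mean $\bar\pi$ is a policy. Its regularized value is
\[
w^\pi_\Gamma(x)=E^{\bar\pi}_x\Big[\xi-\int_t^1\!\!\int r_\Gamma(X_s,a)\,\pi(X_s,da)\,ds\Big].
\]
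This is nondecreasing in $\Gamma$, and Jensen's inequality gives $w^\pi_\infty(o)\le J_o(\bar\pi)\le\rho(\xi)$.

The next estimate is the basis of all our upper bounds. The map $\sigma\mapsto\sigma-1+e^{-\sigma}$ that appears in it is Newton's iteration for the equation $e^\sigma=1$.

\begin{Proposition}\label{newton}
Let $\Gamma<\infty$, let $\pi$ be a randomized policy and let $w=w^\pi_\Gamma$. Let $U(x)$ be random vectors, with laws Borel in $x$, such that $2\Lambda\,E\|U(x)-\nabla w(x)\|\le\eta$ for all $x$. Let $\pi'(x)$ be the law of $T_\Gamma(x,U(x))$.

Let $\hat a$ be any policy and $\hat w=w^{\hat a}_\Gamma$. If $\hat w-w\le\sigma/\Gamma$ at every state, then
\[
\hat w-w^{\pi'}_\Gamma\le\frac{\sigma-1+e^{-\sigma}}{\Gamma}+\eta\qquad\text{at every state.}
\]
\end{Proposition}

\begin{proof}
We omit the state from the notation. Write $A'=T_\Gamma(U)$, $f'=E[r_\Gamma(A')]$, $\cL'=\cL^{\bar\pi'}$, $w'=w^{\pi'}_\Gamma$ and $D=\hat w-w$. Define
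\[
\beta=f'-\cL'\hat w=E\big[\langle\hat a-A',\nabla\hat w\rangle-r_\Gamma(\hat a)+r_\Gamma(A')\big].
\]
Since $\cL'w'=f'$, we have $\cL'(\hat w-w')=-\beta$.

Let $A$ have law $\pi$ and be independent of $U$. By \eqref{three},
\[
\cL'w-f'=E\big[\langle A'-A,\nabla w\rangle-r_\Gamma(A')+r_\Gamma(A)\big]\ge E\langle A'-A,\nabla w-U\rangle\ge-\eta .
\]
Therefore
\begin{equation}\label{n1}
\cL'D\le-\beta+\eta .
\end{equation}
Next write $\nabla\hat w=U+\nabla D+(\nabla w-U)$ in the definition of $\beta$. By \eqref{three} and then \eqref{fenchel},
\begin{equation}\label{n2}
\beta\le E\big[\langle\hat a-A',\nabla D\rangle-\Gamma^{-1}h(\hat a|A')\big]+\eta\le\Psi+\eta,
\end{equation}
where $\Psi=\Gamma^{-1}\sum_i\bar\pi'_i\,(e^{\Gamma\nabla_iD}-1-\Gamma\nabla_iD)$.

Let $F(y)=y-\Gamma^{-1}e^{-\sigma}(e^{\Gamma y}-1)$ and $\lambda=e^{\Gamma D-\sigma}\in(0,1]$. We have $\cL'e^{\Gamma D}=\Gamma e^{\Gamma D}(\cL'D+\Psi)$. With \eqref{n1} and \eqref{n2}, this gives
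\[
\cL'F(D)=(1-\lambda)\,\cL'D-\lambda\Psi\le-\beta+\eta=\cL'(\hat w-w')+\eta .
\]
Both $F(D)$ and $\hat w-w'$ vanish at time $1$, so \eqref{dynkin} yields $\hat w-w'\le F(D)+\eta$. Since $F$ increases on $(-\infty,\sigma/\Gamma]$, we conclude that $\hat w-w'\le F(\sigma/\Gamma)+\eta$.
\end{proof}

\subsection{The algorithm}

For an integer $H\ge1$, let $\mathcal P_H$ be the set of policies $a$ such that
\[
E^a_x\Big[\int_t^1h(a|q)(X_s)\,ds\Big]\le H\qquad\text{at every state }x .
\]
An \emph{operation} is an arithmetic operation, a random draw, or an evaluation of one of the following: an elementary function, $\xi$, $r$, $q$, the initial policy $a^0$, or $T_\Gamma$. The last one is a strictly convex program in $\R^n$.

\begin{Proposition}\label{algo}
Let $0<\varepsilon\le1/3$ and let a cheap policy $a^0\in\mathcal P_H$ be given. There is an algorithm, depending only on $(r,q,a^0,H,\Lambda,\varepsilon)$, with the following properties. For every $\xi$ it defines a randomized policy $\pi$ such that
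\begin{equation}\label{compete}
w^\pi_\infty(o)\ge J_o(\hat a)-\varepsilon/4\qquad\text{for all }\hat a\in\mathcal P_H .
\end{equation}
It returns $w^\pi_\infty(o)$ within $\varepsilon/2$ with probability at least $2/3$, in at most $(n\Lambda H/\varepsilon)^{CH\log(1/\varepsilon)}$ operations. A path of law $Q^{\bar\pi}$ can be drawn with the same bound on the expected number of operations.
\end{Proposition}

\begin{proof}
\textbf{Step 1: Rollouts.} Suppose that we can sample a randomized policy $\pi$ at any state. Starting from $x$, run a Poisson clock of rate $\Lambda$ until time $1$. At each ring, with current state $y$, draw $A$ from $\pi(y)$ with fresh randomness and pay $r_\Gamma(y,A)/\Lambda$. Then append the mark $i$ with probability $A_i/\Lambda$, and no mark with the remaining probability. At the end, output $\xi$ minus the payments.

The path has law $Q^{\bar\pi}_x$, and the output has mean $w^\pi_\Gamma(x)$. By \eqref{rbound}, its absolute value is at most $1+5n\Lambda N$, where $N$ is the number of rings. Its $L^2$ norm is thus at most $9n\Lambda^2$.

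Average $m$ independent rollouts from each of $x,x\oplus1,\dots,x\oplus n$, and take differences. This gives an estimate $U(x)$ with
\[
2\Lambda\,E\|U(x)-\nabla w^\pi_\Gamma(x)\|\le2\Lambda(n+1)\frac{9n\Lambda^2}{\sqrt m}\le\frac{36n^2\Lambda^3}{\sqrt m}.
\]
Returning $T_\Gamma(x,U(x))$ is a way to sample a new randomized policy. We call it the improvement of $\pi$ at level $\Gamma$.

\textbf{Step 2: Iteration.} Let
\[
L=\lceil\log_2(8/\varepsilon)\rceil,\qquad\Gamma_j=2^jH,\qquad m=\lceil(288n^2\Lambda^3\Gamma_L)^2\rceil .
\]
Start from $a^0$. For $j=0,\dots,L$ in turn, make $6H$ improvements at level $\Gamma_j$. Let $\pi$ be the last policy obtained.

Fix $\hat a\in\mathcal P_H$. Define the gap of a randomized policy $\pi'$ at level $\Gamma$ as $\Gamma\sup_x(w^{\hat a}_\Gamma-w^{\pi'}_\Gamma)$. Our choice of $m$ allows $\eta=1/(8\Gamma_L)$ in Proposition \ref{newton}. If the gap is at most $\sigma$, with $\sigma\ge1$, then after one improvement it is at most
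\[
\sigma-1+e^{-1}+\tfrac18\le\sigma-\tfrac12 .
\]
A stage that starts with a gap at most $3H$ therefore ends with a gap at most $1$.

The first stage starts with a gap at most $3H$, because $w^{\hat a}_H\le1$ and $w^{a^0}_H\ge-2$. When $\Gamma$ is doubled, $w^{\hat a}_\Gamma$ increases by at most $H/(2\Gamma)$, and the value of the current policy does not decrease. So every later stage starts with a gap at most $2+H\le3H$. At the end,
\[
w^\pi_\infty(o)\ge w^\pi_{\Gamma_L}(o)\ge J_o(\hat a)-\frac{H+1}{\Gamma_L}\ge J_o(\hat a)-\frac\varepsilon4 .
\]

\textbf{Step 3: Cost.} Let $c_k$ be the supremum over states of the expected number of operations in one draw from the $k$-th policy. A rollout has at most $\Lambda$ rings on average, and each draw uses fresh randomness. Hence $c_{k+1}\le Cnm\Lambda(c_k+n)$. There are $6H(L+1)$ improvements, and $m$ is polynomial in $n\Lambda H/\varepsilon$. So a rollout of $\pi$ has the stated expected cost.

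By Chebyshev's inequality, the average of $Cn^2\Lambda^4/\varepsilon^2$ rollouts from $o$, with $\Gamma=\infty$, is within $\varepsilon/2$ of $w^\pi_\infty(o)$ with probability at least $5/6$. We stop the computation if it exceeds six times the bound on its expected cost, which happens with probability at most $1/6$.
\end{proof}

\section{Characterization of the cost}\label{characterization}

For a general penalty, the optimal model need not have small entropy with respect to $P$. We first use the packing number to construct a better reference model. In the next lemma the normalization is that of Section \ref{estimates}.

\begin{Lemma}\label{reference}
Let $\theta\in(0,1)$ and let $K\ge1$ be an integer. Suppose that there are no $K$ disjoint Borel sets each of which has probability at least $\theta$ under some cheap policy. Then there is a cheap policy $\bar a$ such that, for every Borel set $A$ and every cheap policy $a$,
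\begin{equation}\label{cover}
Q^{\bar a}(A)\le\theta/K^2\quad\Longrightarrow\quad Q^a(A)<2\theta .
\end{equation}
\end{Lemma}

\begin{proof}
Put $a^0=p$. Given $a^0,\dots,a^{j-1}$, choose if possible a set $A_j$ and a cheap policy $a^j$ with
\[
\sum_{l<j}Q^{a^l}(A_j)\le\theta/K,\qquad Q^{a^j}(A_j)\ge2\theta .
\]
If this were possible for $j=1,\dots,K$, the disjoint sets $B_j=A_j\setminus\bigcup_{j<l\le K}A_l$ would satisfy $Q^{a^j}(B_j)\ge2\theta-K\cdot\theta/K=\theta$. This is excluded. So the construction stops at a family $a^0,\dots,a^k$ with $k+1\le K$, and the average of the laws $Q^{a^j}$ satisfies \eqref{cover}.

It remains to show that this average comes from a cheap policy. Let $\ell=\sum_j\ell^{a^j}$, and put
\[
\bar a=\sum_j\frac{\ell^{a^j}}{\ell}\,a^j\quad\text{where }\ell>0,\qquad\bar a=p\quad\text{where }\ell=0 .
\]
This is a policy, since $\cK(x)$ is convex. By \eqref{lik}, $\ell^{\bar a}=\ell/(k+1)$, so $Q^{\bar a}$ is the average of the $Q^{a^j}$. If $\ell(x)>0$, the convexity of $r$ and a change of measure give
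\[
\gamma_x(\bar a)\le\sum_jE^{\bar a}_x\Big[\int_t^1\frac{\ell^{a^j}}{\ell}(X_s)\,r(X_s,a^j(X_s))\,ds\Big]=\sum_j\frac{\ell^{a^j}(x)}{\ell(x)}\,\gamma_x(a^j)\le1 .
\]
If $\ell(x)=0$, then $\ell$ vanishes at all later states and $\gamma_x(\bar a)=0$.
\end{proof}

\begin{Theorem}\label{main}
Assume \AL. Let $b\ge1$, $0<\varepsilon\le1/3$ and $S=n\Lambda b/\varepsilon$. Then
\begin{equation}\label{mainineq}
\frac{\kappa(b)}3\le\cost(b,\varepsilon)\le\exp\Big\{C\,\log\frac b\varepsilon\;\log S\;\log\big(S\,\kappa(48b^2/\varepsilon)\big)\Big\}.
\end{equation}
\end{Theorem}

\begin{proof}
We first prove the lower bound. For the upper bound, we choose a reference intensity that does not depend on $\xi$. We then show that a stopped version of the optimal policy is almost optimal and has small entropy at every state.

\textbf{Step 1: The lower bound.} Take $\kappa(b)$ disjoint sets $A$ with $\rho(b\one_A)\ge1$, and an algorithm that makes at most $N$ evaluations. When it is run on $\xi=0$, one of these sets, say $A$, is visited with probability at most $N/\kappa(b)$. With the same random numbers, the runs on $0$ and on $b\one_A$ coincide unless $A$ is visited. The output is at most $1/3$ with probability at least $2/3$ in the first run, and with probability at most $1/3$ in the second. Hence $N/\kappa(b)\ge1/3$.

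\textbf{Step 2: The reference intensity.} Put
\[
\varepsilon'=\varepsilon/b,\qquad\theta=\varepsilon'/24,\qquad K=\kappa(48b^2/\varepsilon)+1 .
\]
Suppose that $Q^a(B)\ge\theta$ for a policy $a$ that is cheap for the penalty $r/b$. With $s=48b^2/\varepsilon$, we get $\rho(s\one_B)\ge s\theta-b=b\ge1$. So there are no $K$ disjoint sets of this kind.

From now on we divide $\xi$ and $r$ by $b$ and aim at the accuracy $\varepsilon'$. Let $\bar a$ be given by Lemma \ref{reference}, and put $q_i=\bar a_i+1/n$. Then \eqref{q} holds. Since $q\ge\bar a$ and $|q|=|\bar a|+1$, we also have
\begin{equation}\label{abar}
h(\bar a|q)\le1,\qquad Q^{\bar a}\le e\,Q^q .
\end{equation}

\textbf{Step 3: Stopping the optimal policy.} Let $a^*$ and $v$ be given by Lemma \ref{verif}. Put $Z=\ell^{a^*}/\ell^q$ and $M=eK^2/\theta$. Call a state \emph{live} if $\theta<Z<M$ along its whole history, the state itself included. Let $\hat a=a^*$ at live states and $\hat a=\bar a$ at all other states. Let $\tau$ be the first time at which the state is not live, with $\tau=\infty$ if there is none.

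For every event $B\subset\{\tau\le1\}$ known at time $\tau$, we have $Q^{a^*}(B)=E^q[Z(X_\tau)\one_B]$. This gives first
\[
Q^{a^*}\big(\tau\le1,\ Z(X_\tau)\le\theta\big)\le\theta .
\]
For $A=\{\tau\le1,\ Z(X_\tau)\ge M\}$ it gives $Q^q(A)\le1/M$. By \eqref{abar}, $Q^{\bar a}(A)\le\theta/K^2$, and then $Q^{a^*}(A)<2\theta$ by \eqref{cover}. Thus $Q^{a^*}(\tau\le1)\le3\theta$.

At time $\tau$, the continuation value of $a^*$ is $v(X_\tau)\le1$. That of $\bar a$ is at least $-1$, because $\bar a$ is cheap. Consequently
\begin{equation}\label{loss}
J_o(\hat a)\ge\rho(\xi)-6\theta=\rho(\xi)-\varepsilon'/4 .
\end{equation}

\textbf{Step 4: The entropy of the stopped policy.} The process $Z(X_s)$ is continuous between jumps, and a jump multiplies it by $a^*_i/q_i\le n\Lambda$. Hence, starting from a live state $x$, we have $Z(X_{\tau\wedge1})\le n\Lambda M$. Compensating the jumps of $\log Z$, we obtain
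\[
E^{a^*}_x\Big[\int_t^{\tau\wedge1}h(a^*|q)(X_s)\,ds\Big]=E^{a^*}_x\Big[\log\frac{Z(X_{\tau\wedge1})}{Z(x)}\Big]\le\log\frac{n\Lambda M}{\theta}.
\]
The states that are not live contribute at most $1$, by \eqref{abar}. So both $\hat a$ and $\bar a$ belong to $\mathcal P_H$, where
\[
H=\big\lceil1+\log(n\Lambda M/\theta)\big\rceil\le C\log\big(S(K-1)\big).
\]

\textbf{Step 5: Conclusion.} Apply Proposition \ref{algo} with $a^0=\bar a$ and accuracy $\varepsilon'$. The objects $q$, $\bar a$ and $H$ do not depend on $\xi$. By \eqref{compete} and \eqref{loss},
\[
\rho(\xi)-\varepsilon'/2\le w^\pi_\infty(o)\le\rho(\xi).
\]
The output is therefore within $\varepsilon'$ of $\rho(\xi)$ with probability at least $2/3$. The number of evaluations is at most $(SH)^{CH\log(b/\varepsilon)}$. Finally, $\kappa(s)\le se^{n\Lambda}$ gives $H\le CS$, and \eqref{mainineq} follows.
\end{proof}

Call a sequence \emph{quasi-polynomial} if it is at most $\exp((\log n)^{O(1)})$. The following is immediate from \eqref{mainineq}.

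\begin{Corollary}\label{iff}
For each $n$, consider a penalty on $n$ marks that satisfies \AL{} with $\Lambda\le n^{O(1)}$. Then $\cost(b,\varepsilon)$ is quasi-polynomial in $n$ for every fixed $(b,\varepsilon)$ if and only if $\kappa(s)$ is quasi-polynomial in $n$ for every fixed $s$.
\end{Corollary}

Theorem \ref{main} counts evaluations of the loss. We do not claim that the intensity $\bar a$ can be found efficiently from $r$. In the next section the reference intensity is explicit, and we count all operations.

\section{Penalties that dominate the relative entropy}\label{entropy}

\subsection{Polynomial cost}

\begin{Theorem}\label{poly}
Assume \AL{} and \Ar. Let $b\ge1$, $0<\varepsilon\le1/3$, and let $\xi$ take values in $[0,b]$. Run the algorithm of Proposition \ref{algo} on $(\xi/b,r/b,\varepsilon/b)$, with
\[
q_i=p_i+1/n,\qquad a^0=p,\qquad H=\lceil H_r(1+b)\rceil+1,
\]
and multiply the output by $b$. The result is within $\varepsilon$ of $\rho(\xi)$ with probability at least $2/3$, and the number of operations is at most
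\[
\big(n\Lambda bH_r/\varepsilon\big)^{C\,bH_r\log(b/\varepsilon)} .
\]
With the same bound on the expected cost, one can draw a path from a model $Q$ such that $E_Q[\xi]-\gamma(Q)\ge\rho(\xi)-\varepsilon$.
\end{Theorem}

\begin{proof}
We have $h(a|q)\le h(a|p)+1$, so $p\in\mathcal P_H$. For the original penalty, the optimal policy of Lemma \ref{verif} satisfies $\gamma_x(a^*)\le b$ at every state. By \Ar, it belongs to $\mathcal P_H$ as well. It remains to apply \eqref{compete} with $\hat a=a^*$ and to recall that $w^\pi_\infty(o)\le J_o(\bar\pi)\le\rho(\xi)$.
\end{proof}

By Remark \ref{link}, the next corollary applies to the problem of \cite{KMT} in the pure jump case with finitely many marks.

\begin{Corollary}\label{unbounded}
Assume \Ar{} and $|p|\le\Lambda$, but not \AL. Let $\xi$ be a real Borel function such that $E_P[e^{\lambda|\xi|}]\le\Phi(\lambda)<\infty$ for all $\lambda>0$, where $\Phi$ is given. For each $\varepsilon>0$ there is $D=D(\varepsilon,H_r,\Phi)$ such that $\rho(\xi)$ can be computed within $\varepsilon$, with probability at least $2/3$, in $(2n\Lambda)^D$ operations.
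\end{Corollary}

\begin{proof}
Let $\xi_b=(\xi\vee(-b))\wedge b$. We use the entropy inequality
\[
E_Q[\zeta]\le\lambda^{-1}\big(H(Q|P)+\log E_P[e^{\lambda\zeta}]\big).
\]
With $\zeta=|\xi|$, $\lambda=2H_r$ and \eqref{entbound}, it gives $E_Q|\xi|\le\gamma(Q)/2+C_1$. So the models that do at least as well as $P$, for $\xi$ or for $\xi_b$, satisfy $H(Q|P)\le C_2$. Here $C_1$ and $C_2$ depend only on $H_r$ and $\Phi$. The same inequality with $\zeta=(|\xi|-b)^+$ gives
\[
|\rho(\xi)-\rho(\xi_b)|\le\lambda^{-1}\big(C_2+\log(1+e^{-\lambda b}\Phi(\lambda))\big).
\]
Choosing first $\lambda$ and then $b$, we make this less than $\varepsilon/2$. After adding a constant, we are reduced to a loss with values in $[0,B]$, where $B=B(\varepsilon,H_r,\Phi)\ge1$.

Let $\|u\|\le B$, and suppose that $\langle a,u\rangle-r(x,a)\ge\langle p,u\rangle$. By \eqref{fenchel} and \Ar,
\[
2BH_r|a|-e^{2BH_r}\Lambda\le h(a|p)\le H_r\,(1+B|a|+B\Lambda).
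\]
Hence $|a|\le\Lambda':=1+(1+e^{2BH_r})\Lambda$. Setting $r=\infty$ on $\{|a|>\Lambda'\}$ thus leaves $r^*(x,u)$ unchanged for $\|u\|\le B$. The value function $v$ of the restricted problem has $\|\nabla v\|\le B$, so it satisfies $\cL^av\le r(x,a)$ for all $a$. By the last lines of the proof of Lemma \ref{verif}, the restriction does not change the value. We conclude with Theorem \ref{poly}.
\end{proof}

\subsection{Homogeneous penalties}

For penalties that do not depend on the state, the packing number can be read from $r$. Put
\[
H_*=\sup_{a:\,r(a)<\infty}\frac{h(a|p)}{1+r(a)} .
\]

\begin{Proposition}\label{homog}
Suppose that $p\in(0,\infty)^n$ and $r$ do not depend on the state, and that $a_i\le Mp_i$ for all $i$ whenever $r(a)<\infty$. Then, for $s\ge8$,
\[
\frac{c\,H_*}{\log(eM)}-C\le\log\kappa(s)\le Cs^2(1+H_*).
\]
\end{Proposition}

\begin{proof}
Among $\kappa(s)$ disjoint sets with $\rho(s\one_A)\ge1$, one has $P(A)\le1/\kappa(s)$. An optimal model for $s\one_A$ satisfies $Q(A)\ge1/s$ and $\gamma(Q)\le s$. The upper bound follows from
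\[
Q(A)\log\frac1{P(A)}\le H(Q|P)+\log2\le H_*(1+s)+\log 2 .
\]

For the lower bound we use random coding. Choose $a$ with $h(a|p)\ge H_*(1+r(a))/2$, and put
\[
\tau=\frac1{1+r(a)},\qquad u_i=\frac{a_i-p_i}{a_i+p_i},\qquad\mu=\frac\tau2\sum_i\frac{(a_i-p_i)^2}{a_i+p_i}.
\]
For $0\le y\le M$ we have $y\log y-y+1\le4\log(eM)\,(y-1)^2/(y+1)$. Indeed, the left side is at most $(y-1)^2$ for $y\le3$, and at most $y\log M$ for $y\ge3$. Hence $\mu\ge H_*/(16\log(eM))$. We may assume that $\mu\ge32$.

Divide $(0,\tau]$ into $I=\lceil\mu\rceil$ pairs of intervals, all of the same length. For $\sigma\in\{\pm1\}^I$, define a model $Q_\sigma$ as follows. It has intensity $a$ on the first interval of the $j$-th pair if $\sigma_j=1$, and on the second if $\sigma_j=-1$. It has intensity $p$ elsewhere. Then $\gamma(Q_\sigma)\le1$.

Let $Y_j$ be the sum of the $u_i$ over the marks in the first interval of the $j$-th pair, minus the same sum over the second interval. Under $Q_\sigma$, the variables $\sigma_jY_j$ are independent, with mean and variance $\mu/I$. So the event
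\[
A_\sigma=\Big\{\sum_j\sigma_jY_j\ge\mu/2,\quad\sum_jY_j^2\le16\mu\Big\}
\]
satisfies $Q_\sigma(A_\sigma)\ge1-4/\mu-1/8\ge3/4$. If $\sigma$ is uniform, Hoeffding's inequality shows that any fixed path belongs to $A_\sigma$ with probability at most $e^{-\mu/128}$.

Draw $K=\lfloor e^{\mu/128}/4\rfloor$ independent uniform vectors $\sigma^l$, and let $B_l=A_{\sigma^l}\setminus\bigcup_{l'\ne l}A_{\sigma^{l'}}$. These sets are disjoint, and $Q_{\sigma^l}(B_l)$ has mean at least $1/2$. For some realization, at least $K/3$ of them satisfy $Q_{\sigma^l}(B_l)\ge1/4$, and hence $\rho(8\one_{B_l})\ge1$. Thus $\kappa(8)\ge\max(1,K/3)$.
\end{proof}

\begin{Corollary}\label{power}
Let $p_i=1$, and let $r(a)=\sum_i|a_i-1|^\alpha$ on $[0,2]^n$ and $r=\infty$ elsewhere. For $\alpha=\infty$, take $r=0$ on $[0,2]^n$. Fix $b\ge8$ and $0<\varepsilon\le1/3$. If $1\le\alpha\le2$, then $\cost(b,\varepsilon)$ is at most polynomial in $n$. If $2<\alpha\le\infty$, then for $n\ge2$
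\[
c\,n^{1-2/\alpha}-C\le\log\cost(b,\varepsilon)\le C_{b,\varepsilon}\,n^{1-2/\alpha}\log n .
\]
\end{Corollary}

\begin{proof}
On $[0,2]^n$, $h(a|p)$ lies between $\frac13\sum_i(a_i-1)^2$ and $\sum_i(a_i-1)^2$. So $H_*\le1$ if $\alpha\le2$. If $\alpha>2$, H\"older's inequality gives $H_*\le n^{1-2/\alpha}$, and the choice $a_i=1+n^{-1/\alpha}$ gives $H_*\ge n^{1-2/\alpha}/6$. Apply Theorem \ref{poly} with $\Lambda=2n$ for the upper bounds. Apply Proposition \ref{homog} and Theorem \ref{main} for the lower bound.
\end{proof}

\section{Sharpness of the results}\label{sharpness}

The definitions of $\cost$ and $\kappa$ make sense for any penalty $\gamma$ in \eqref{rho}, time consistent or not.

\begin{Proposition}\label{sharp}
Let $m$ be a sufficiently large power of $4$.
\begin{enumerate}
\item There is a penalty on $n=2m$ marks, satisfying \AL{} and \Ar{} with $\Lambda=H_r=1$, such that $\cost(1,\varepsilon)\ge m^{k/2}$ whenever $k\ge1$ and $\varepsilon<4^{-k}/(6\,k!)$.
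\item There is a penalty on $n\ge m$ marks, satisfying \AL{} with $\Lambda\le n$, such that $\kappa(s)\le ns$ for all $s$ and $\cost(1,1/30)\ge n^{c\sqrt{\log n}}$.
\item For one Poisson process of rate $1$, there is a convex penalty, not of the time consistent form, whose models all have intensity at most $3$, such that $\kappa(s)\le3s/2$ for all $s$ and $\cost(1,1/40)\ge\sqrt m$.
\end{enumerate}
\end{Proposition}

By the first statement, the exponent $\log(1/\varepsilon)$ in Theorem \ref{poly} is optimal up to a factor $\log\log(1/\varepsilon)$. In particular, no bound polynomial in both $n$ and $1/\varepsilon$ holds under \Ar, and the number of marks cannot be removed from our bounds. By the second, ``quasi-polynomial'' cannot be replaced by ``polynomial'' in Corollary \ref{iff}. By the third, Theorem \ref{main} fails without time consistency.

\begin{proof}
Let $d=\sqrt m$, and let $G$ be a vector space over $\mathbb F_2$ with $g\ge2$ elements, where $2g^2\log m<d$. Lemma \ref{code} provides a subgroup $\cC\subset G^m$ and a word $z\in G^m$. Any $d$ coordinates of a uniform element of $\cC$, or of $z+\cC$, are independent and uniform. The largest fraction $\alpha$ of coordinates on which an element of $\cC$ agrees with $z$ is at most $3/(2g)$.

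\textbf{Step 1: The penalty and the losses.} Take as marks the $n=mg$ pairs $(i,y)$ with $1\le i\le m$ and $y\in G$. Fix $R\ge1$. For $e\in\cC$, put $a^e_{(i,y)}=(R/m)\one_{\{y=e_i\}}$. Let $r=0$ on the convex hull of the $a^e$, and $r=\infty$ elsewhere. Let $p$ be the average of the $a^e$, so that all its coordinates equal $R/n$. Every admissible intensity has total mass $R$ and satisfies $h(a|p)\le R\log g$.

We define random trees of type $\iota\in\{0,1\}$ by induction on the depth. A tree of depth $0$ is a leaf labelled $\iota$. For a tree of depth $k$, draw a word $F$ uniformly from $\cC$ if $\iota=1$, and from $z+\cC$ if $\iota=0$. Given $F$, attach to each mark $(i,y)$ an independent tree of depth $k-1$ and type $\one_{\{y=F_i\}}$.

A tree of depth $k$ defines a loss $\xi$. It is the label of the leaf reached by the first $k$ marks of the path, and it is $0$ if there are fewer than $k$ marks.

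\textbf{Step 2: The values.} The largest probability with which the adversary can move to a child of type $1$ is $1$ at a node of type $1$. It is $\alpha$ at a node of type $0$, because $\cC$ is a group. Put $u_j(1)=1$ and $u_j(0)=1-(1-\alpha)^j$, so that $u_j(0)=\alpha+(1-\alpha)u_{j-1}(0)$.

At a node of type $\iota$ with $j$ levels remaining, let
\[
v=u_j(\iota)\,\Pr\big(\mathrm{Poisson}(R(1-t))\ge j\big).
\]
Since the total intensity is always $R$, this function solves the equation in the proof of Lemma \ref{verif}. The values $\rho(\xi)$ for the two types of root are therefore deterministic, and they differ by
\begin{equation}\label{gap}
\Delta=(1-\alpha)^k\,\Pr\big(\mathrm{Poisson}(R)\ge k\big).
\end{equation}

\textbf{Step 3: The two types cannot be distinguished.} We claim that the labels of any set of fewer than $d^k$ leaves have the same joint law for both types. For $k=0$ the set is empty. For $k\ge1$, call $i$ heavy if at least $d^{k-1}$ of the chosen leaves lie below the marks $(i,\cdot)$. There are fewer than $d$ heavy indices. By induction, the conditional law of the chosen labels given $F$ depends only on the heavy coordinates of $F$. These coordinates are independent and uniform for both types, which proves the claim.

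Fix the random numbers of an algorithm that makes fewer than $d^k$ evaluations. A given sequence of answers occurs exactly when certain fixed leaves carry certain labels. So the output has the same law for both types. It follows that
\[
\cost(1,\varepsilon)\ge d^k\qquad\text{whenever }2\varepsilon<\Delta .
\]

\textbf{Step 4: The first two statements.} Take $g=2$ and $R=1$. Then $\alpha\le3/4$, and \eqref{gap} gives $\Delta\ge4^{-k}/(3\,k!)$. This proves the first statement.

Next, let $g$ be the largest power of $2$ with $2g^2\le\log m$, and take $k=g$ and $R=2g$. For large $m$ we have $g\ge4$. By Chebyshev's inequality, $\Delta\ge(5/8)^4/2>1/15$. Hence $\cost(1,1/30)\ge m^{g/2}\ge n^{c\sqrt{\log n}}$.

On paths with $j$ points, every admissible likelihood is at most $e^{-R}(R/m)^j$. This density has total mass $e^{R(g-1)}\le m$. So $\kappa(s)\le ns$, by \eqref{dom}.

\textbf{Step 5: The third statement.} Take $g=2$. Using the time of the first jump, choose $2m$ disjoint events $B_{i,y}$, each of probability $1/(4m)$. For $e\in\cC$, let $Q_e$ have density $3/2$ on $B_{i,e_i}$, density $1/2$ on the other $B_{i,y}$, and density $1$ elsewhere. Let $\gamma=0$ on the convex hull of the $Q_e$, which contains $P$, and $\gamma=\infty$ elsewhere. All density processes stay in $[1/2,3/2]$. So the intensities are at most $3$, and $\kappa(s)\le3s/2$ by \eqref{dom}.

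Let $\xi$ be the indicator of $\bigcup_iB_{i,F_i}$. Then $\rho(\xi)=3/8$ if $F\in\cC$, and $\rho(\xi)=1/8+\alpha/4\le5/16$ if $F\in z+\cC$. Each evaluation reveals at most one coordinate of $F$. As in Step 3, fewer than $d$ evaluations cannot distinguish the two cases.
\end{proof}

\section{Appendix}

The first lemma is the usual three point inequality for Bregman distances \cite{CT}. We give the proof because intensities may vanish.

\begin{Lemma}\label{threepoint}
The maximizer $a'=T_\Gamma(x,u)$ satisfies \eqref{three}.
\end{Lemma}

\begin{proof}
Let $\phi(a)=\langle a,u\rangle-r(x,a)$, and let $a_\lambda=a'+\lambda(a-a')$ for $a\in\cK(x)$ and $0<\lambda<1$. By the concavity of $\phi$ and the optimality of $a'$,
\[
\phi(a)-\phi(a')\le\frac{\phi(a_\lambda)-\phi(a')}{\lambda}\le\frac{h(a_\lambda|q)-h(a'|q)}{\Gamma\lambda}.
\]
If $a'_i=0<a_i$ for some $i$, the right side would tend to $-\infty$ as $\lambda\downarrow0$, which is impossible. The limit is therefore
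\[
\Gamma^{-1}\sum_{i:\,a_i'>0}(a_i-a'_i)\log\frac{a'_i}{q_i}=\Gamma^{-1}\big(h(a|q)-h(a'|q)-h(a|a')\big).\qedhere
\]
\end{proof}

\begin{Lemma}\label{code}
Let $m$ be a power of $4$ with $m\ge4$, and let $d=\sqrt m$. Let $G$ be a vector space over $\mathbb F_2$ with $g$ elements, where $2g^2\log m<d$. There are a subgroup $\cC\subset G^m$ and a word $z\in G^m$ with the following properties.
\begin{enumerate}
\item Any $d$ coordinates of a uniform element of $\cC$ are independent and uniform.
\item Every element of $\cC$ agrees with $z$ on at most $3m/(2g)$ coordinates.
\end{enumerate}
\end{Lemma}

\begin{proof}
Index the coordinates by the field $\mathbb F_m$, and choose an additive surjection $\varphi:\mathbb F_m\to G$. Let $\cC$ consist of the words $(\varphi(f(i)))_{i\in\mathbb F_m}$, where $f$ is a polynomial of degree less than $d$. The first property follows from Lagrange interpolation.

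Now choose $z$ uniformly. By Hoeffding's inequality, a given word agrees with $z$ on more than $3m/(2g)$ coordinates with probability at most $e^{-m/(2g^2)}$. There are at most $m^d$ words in $\cC$, and $m^de^{-m/(2g^2)}<1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BIVW} A.~Bogdanov, Y.~Ishai, E.~Viola and C.~Williamson. Bounded indistinguishability and the complexity of recovering secrets. In \emph{Advances in Cryptology, CRYPTO 2016}.

\bibitem{BMS} G.~Bordigoni, A.~Matoussi and M.~Schweizer. A stochastic control approach to a robust utility maximization problem. In \emph{Stochastic Analysis and Applications}, Abel Symposia 2, Springer, 2007.

\bibitem{BP} L.~D. Brown and R.~Purves. Measurable selections of extrema. \emph{Ann. Statist.} 1, 1973.

\bibitem{Cen} S.~Cen, C.~Cheng, Y.~Chen, Y.~Wei and Y.~Chi. Fast global convergence of natural policy gradient methods with entropy regularization. \emph{Oper. Res.} 70, 2022.

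\bibitem{CD} S.~Chatterjee and P.~Diaconis. The sample size required in importance sampling. \emph{Ann. Appl. Probab.} 28, 2018.

\bibitem{CT} G.~Chen and M.~Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. \emph{SIAM J. Optim.} 3, 1993.

\bibitem{CG} Y.~Chen and D.~A. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227, 2018.

\bibitem{DPR} F.~Delbaen, S.~Peng and E.~Rosazza Gianin. Representation of the penalty term of dynamic concave utilities. \emph{Finance Stoch.} 14, 2010.

\bibitem{Fei} A.~Feinstein. A new basic theorem of information theory. \emph{IRE Trans. Inform. Theory} 4, 1954.

\bibitem{HJK} M.~Hutzenthaler, A.~Jentzen and T.~Kruse. Overcoming the curse of dimensionality in the numerical approximation of parabolic partial differential equations with gradient-dependent nonlinearities. arXiv:1912.02571, 2019.

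\bibitem{Jac} J.~Jacod. Multivariate point processes: predictable projection, Radon--Nikodym derivatives, representation of martingales. \emph{Z. Wahrsch. Verw. Gebiete} 31, 1975.

\bibitem{JMN} M.~Jeanblanc, A.~Matoussi and A.~Ngoupeyou. Robust utility maximization problem in model with jumps and unbounded claim. arXiv:1201.2690, 2012.

\bibitem{KMT} S.~Kaaka\"i, A.~Matoussi and A.~Tamtalini. Utility maximization problem with uncertainty and a jump setting. arXiv:2210.07640, 2022.

\bibitem{KMN} M.~Kearns, Y.~Mansour and A.~Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. \emph{Machine Learning} 49, 2002.

\bibitem{LS} R.~J.~A. Laeven and M.~Stadje. Robust portfolio choice and indifference valuation. \emph{Math. Oper. Res.} 39, 2014.

\bibitem{NMC} Polynomial tractability through nonlinear Monte Carlo: Gradient dependent semilinear heat equations can be solved without the curse of dimensionality. Preprint, arXiv:2612.44687.

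\bibitem{PT} D.~Possama\"i and L.~Tangpi. A policy iteration algorithm for non-Markovian control problems. arXiv:2409.04037, 2024.

\bibitem{PB} M.~L. Puterman and S.~L. Brumelle. On the convergence of policy iteration in stationary dynamic programming. \emph{Math. Oper. Res.} 4, 1979.

\bibitem{Xie} T.~Xie, D.~J. Foster, Y.~Bai, N.~Jiang and S.~M. Kakade. The role of coverage in online reinforcement learning. In \emph{International Conference on Learning Representations}, 2023.

\end{thebibliography}

\end{document}
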